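# Lagrangean Saddle-Points Without Assumption of Normability: Barrelled Pták Spaces Whose Dual Pairs Have Bounded Resolutions

Claude

*Autonomous unpublished manuscript*

**1.1** In [6] Hurwicz obtains non-negative saddle-points for Slater-regular concave programs whose constraints take values in a normed space. His proof rests on the Krein–Šmulian theory of regularly convex (convex and weak\*-closed) sets, and he remarks that removing normability seems to require an extension of that theory. Under Slater's condition, a separation argument was soon found to suffice [7].

The matter is different if the regularity condition is weakened so as to admit equality constraints and cones without interior. The existence of saddle-points for all constraint spaces then becomes a property of the decision space, and it does depend on whether the Krein–Šmulian theorem holds there.

We determine all spaces with this property among the barrelled spaces which, together with their duals, have bounded resolutions (1.4). This class contains every (LF)-space, every barrelled (DF)-space, and the space of distributions. Exactly two types of space occur. The classification also shows that, within this class, four classical conditions coincide: $B_r$-completeness, completeness of all quotients, $B$-completeness, and hypercompleteness. It therefore gives the exact scope of Pták's open mapping and closed graph theorems in the class.

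**1.2** All locally convex spaces are real and Hausdorff. A *disc* is a non-empty convex set symmetric about the origin. "Neighborhood" means neighborhood of the origin, and "countable" includes finite.

A *concave program* on a locally convex space $E$ consists of a convex set $X\subseteq E$, a locally convex space $Z$ ordered by a convex cone $P$, a continuous concave $f:X\to\mathbb R$, and a concave $g:X\to Z$. One maximizes $f(x)$ subject to $x\in X$, $g(x)\geqq0$. The program is *closed* if

$$T=\{(x,z):x\in X,\ g(x)\geqq z\}$$

is closed. This is so when $X$ and $P$ are closed and $g$ is continuous. Given $x_*\in X$ and $U\subseteq E$, write

$$S=\{(u,z):(x_*+u,z)\in T,\ (x_*-u,-z)\in T\},\qquad S(U)=\{z:(u,z)\in S\text{ for some }u\in U\}. \tag{1}$$

The program is *nearly regular* if, for some $x_*$, the closure of $S(U)$ is a neighborhood in $Z$ for every neighborhood $U$ in $E$. Slater's condition $g(x_*)\in\operatorname{Int}P$ implies this (take $u=0$). If $Z$ is barrelled, it is enough that $S(E)$ be absorbing.

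Put $\phi(x,z^*)=f(x)+z^*[g(x)]$ for continuous linear functionals $z^*$ on $Z$. As in [6], $(x_0,z_0^*)$ is a *non-negative saddle-point* if $x_0\in X$, $z_0^*\geqq0$, and

$$\phi(x,z_0^*)\le\phi(x_0,z_0^*)\le\phi(x_0,z^*)\quad\text{for all }x\in X,\ z^*\geqq0. \tag{2}$$

**1.3** The dual $E'$ carries the weak\* topology unless otherwise stated, and $^\circ$ denotes the absolute polar. A set $A\subseteq E'$ is *nearly closed* if $A\cap U^\circ$ is closed for every neighborhood $U$. The space $E$ is called

- *$B_r$-complete* if every dense nearly closed subspace of $E'$ equals $E'$;
- *$B$-complete*, or a *Pták space*, if every nearly closed subspace of $E'$ is closed;
- *hypercomplete* if every nearly closed disc in $E'$ is closed.

These notions come from Pták [11], Collins [1] and Kelley [8]. Pták showed that $E$ is $B$-complete exactly when every continuous, nearly open linear map of $E$ onto a locally convex space is open. $B_r$-completeness is the corresponding condition for bijections. We shall use two standard facts [12, IV.8]: a $B_r$-complete space is complete, and a Hausdorff quotient of a $B$-complete space is $B$-complete.

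Fréchet spaces and reflexive (DF)-spaces have all three properties. In general $B_r$-completeness does not imply $B$-completeness (Valdivia [19]), and hypercompleteness does not imply the Krein–Šmulian theorem for non-symmetric convex sets (Shavgulidze [13]). The question of the relation between $B$-completeness and hypercompleteness goes back to [8].

The closest earlier work treats particular spaces and constructions. It includes the counterexamples of Grothendieck [5], Summers [15], van Dulst [4] and Mukherjee [9]. Smolyanov [14] proved that $\mathcal D$ has an incomplete quotient, and Valdivia [17], [18] proved that $\mathcal D'(\Omega)$ and $\mathcal D(\Omega)$ are not $B_r$-complete. Tensor products are treated in [3], where a result of Valdivia on countable direct sums is also recalled. We know of no earlier classification, even for (LF)-spaces.

**1.4** A *bounded resolution* of a locally convex space is a covering by bounded sets $B_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, such that $B_\alpha\subseteq B_\gamma$ whenever $\alpha\le\gamma$ coordinatewise. We shall assume that both $E$ and $E'$ have one.

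This holds whenever $E$ is the union of a sequence of bounded sets $B_n$, since $E'$ is then covered by the sets $\{u:\sup_{B_n}|u|\le\alpha_n\text{ for all }n\}$. Bounded resolutions pass to subspaces, continuous linear images, countable products, and countable direct sums. (For products, identify $\mathbb N^{\mathbb N}$ with its countable power. For sums, reserve one coordinate for the number of summands.) Duality interchanges these operations. Hence the assumption holds for every space obtained from normed spaces by repeatedly forming subspaces, Hausdorff quotients, countable products and countable direct sums.

We now describe the two types. Let $\omega=\mathbb R^{\mathbb N}$, and let $\varphi$ be the space of finitely supported sequences with its finest locally convex topology.

> $E$ is of **type I** if it is isomorphic to a subspace of $F\times\varphi^{\mathbb N}$ for some Fréchet space $F$.

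Let $E^{\#}\supseteq E$ be the space of all linear functionals on $E'$, with the topology of pointwise convergence. A disc $R\subseteq E$ has *finite defect* if its closure $\widetilde R$ in $E^{\#}$ lies in the sum of $E$ and a finite-dimensional space. Examples are weakly compact discs, subspaces isomorphic to $\omega$, and the unit ball of a Banach space of finite codimension in its bidual.

> $E$ is of **type II** if it is the union of countably many discs of finite defect.

**2.** We state the main result before turning to the lemmas.

<u>Theorem</u>

*Let $E$ be a locally convex space with the following properties:*

(A) *$E$ is barrelled.*

(B) *$E$ and $E'$ have bounded resolutions.*

*Then the following statements are equivalent.*

(a) *For every closed, nearly regular concave program on $E$ and every maximizer $x_0$, there is a non-negative saddle-point $(x_0,z_0^*)$.*

(b) *$E$ is $B_r$-complete.*

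(c) *Every Hausdorff quotient of $E$ is complete.*

(d) *$E$ is $B$-complete.*

(e) *$E$ is hypercomplete.*

(f) *$E$ is complete, and is of type I or of type II.*

In two important cases the classification takes a simpler form. Recall that a barrelled space is a (DF)-space when it has a fundamental sequence of bounded sets.

<u>Corollary 1.</u> *A complete barrelled (DF)-space satisfies (a)–(e) if and only if it is a Banach space, or the product of a Banach space and $\varphi$, or has countable codimension in its bidual.*

<u>Corollary 2.</u> *Let $E$ satisfy (A) and (B), and suppose it has a continuous norm and a bounded set with dense span. Then $E$ satisfies (a)–(e) if and only if it is a Fréchet space or a complete (DF)-space of countable codimension in its bidual.*

**3. Proof of the theorem.**

By 1.3, (e) implies (d), and (d) implies both (b) and (c). In this section we show that each of (b), (c) implies (f), which is the main step. Section 4 shows that (f) implies (e), and section 5 deals with (a) and the corollaries. Assumption (A) is used in the form: bounded subsets of $E'$ are equicontinuous.

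**3.1** We begin with three lemmas of a standard kind. The first is purely algebraic.

<u>Lemma 1.</u> *Let $C,D$ be discs in a vector space $L$.*

(i) *A linear functional on a subspace $L_0$, bounded by $1$ on $C\cap L_0$, has a linear extension to $L$ bounded by $1$ on $C$. In particular, if $y\notin C$, some linear functional is bounded by $1$ on $C$ and equals $1$ at $y$.*

(ii) *A linear functional bounded by $1$ on $C\cap D$ is the sum of one bounded by $1$ on $C$ and one bounded by $1$ on $D$.*

(iii) *Let $G$ be a finite-dimensional space of linear functionals on $L$. Let $\xi$ be linear on $G$, with $|\xi(\gamma)|\le\sup_C|\gamma|$ for $\gamma\in G$. Then some $c\in2C$ satisfies $\gamma(c)=\xi(\gamma)$ for all $\gamma\in G$.*

<u>Proof.</u> For (i), extend from $L_0\cap\operatorname{span}C$ to $\operatorname{span}C$ by the Hahn–Banach theorem, using the gauge of $C$. This determines the functional on $L_0+\operatorname{span}C$, and any further extension will do. For the last assertion take $L_0=\mathbb Ry$.

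For (ii), apply (i) to the diagonal of $L\times L$ and the disc $C\times D$.

For (iii), the bipolar theorem places $\xi$ in the closure of the image of $C$ in the dual of $G$. In finite dimensions, the closure of a disc is contained in twice that disc. ∎

For a disc $C\subseteq E'$, write $C^\bullet=\{\beta\in E^{\#}:\sup_C|\beta|\le1\}$. Thus $C^\circ=C^\bullet\cap E$, and $\widetilde R=(R^\circ)^\bullet$ for a disc $R\subseteq E$. An equicontinuous disc $K\subseteq E'$ *controls* a linear functional $\xi$, defined on a subspace of $E^{\#}$, if

$$|\xi(\beta)|\le\sup_K|\beta|$$

on that subspace. The right side may be infinite. Let $\Lambda$ be the vector space of linear functionals on $E^{\#}$ which vanish on $E$ and are controlled by some $K$.

<u>Lemma 2.</u> *If $E$ is complete, every linear functional on a finite-dimensional subspace of $E^{\#}/E$ is induced by a member of $\Lambda$.*

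<u>Proof.</u> It suffices to show that $\Lambda$ separates the points of $E^{\#}/E$. Suppose that for each equicontinuous disc $K$ there is $x_K\in E$ with $\beta-x_K\in K^\bullet$. Then $(x_K)$ is a Cauchy net in $E$ converging pointwise to $\beta$, so $\beta\in E$. Thus any $\beta\notin E$ lies outside some disc $E+K^\bullet$. Lemma 1(i) gives $\xi\in\Lambda$ with $\xi(\beta)=1$. ∎

The members of a bounded resolution $(B_\alpha)$ may be taken to be discs. For a finite sequence $t$ of positive integers, let $B_t$ be the union of those $B_\alpha$ for which $\alpha$ begins with $t$. The union is directed, so $B_t$ is a disc. There are countably many such discs. The discs $B_{\alpha|n}$, where $\alpha|n=(\alpha_1,\dots,\alpha_n)$, decrease with $n$ and contain $B_\alpha$. The next observations are familiar from the theory of quasi-(LB)-spaces (cf. [20]).

<u>Lemma 3.</u> (i) *Every sequence $x_n\in B_{\alpha|n}$ is bounded. Hence every continuous seminorm is bounded on $B_{\alpha|n}$ for large $n$.*

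(ii) *Every uncountable subset of the space contains an infinite bounded set.*

<u>Proof.</u> (i) Let $x_n\in B_{\alpha^n}$, where $\alpha^n$ begins with $\alpha|n$. The coordinatewise supremum $\gamma$ of the $\alpha^n$ is finite, and $B_\gamma$ contains every $x_n$.

(ii) Only countably many points of the set lie in those $B_t$ which meet it in a finite set. Take any other point, say in $B_\alpha$. Each $B_{\alpha|n}$ then contains infinitely many points of the set. Choose distinct ones and apply (i). ∎

**3.2** Call a disc $C\subseteq E'$ *almost bounded* if, for every bounded disc $Q\subseteq E$, there are subspaces $L\subseteq E'$ and $H\subseteq E$ of finite codimension, not necessarily closed, such that

$$\sup\{|s(a)|:s\in C\cap L,\ a\in Q\cap H\}<\infty. \tag{3}$$

<u>Lemma 4.</u> *Assume (A) and (B). If countably many almost bounded discs cover $E'$, then $E$ is of type I.*

<u>Proof.</u> a. Let $C$ be almost bounded. Put $W=C^\circ$ and $E_W=\operatorname{span}W=E\cap\operatorname{span}C^\bullet$. If $Q,L,H$ are as in (3), Lemma 1(ii) gives

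$$H\cap\operatorname{span}Q\subseteq\operatorname{span}C^\bullet+L^\bullet .$$

Here $L^\bullet$, the annihilator of $L$, is finite-dimensional. So the image of every bounded set in $E/E_W$ spans a finite-dimensional space. Apply Lemma 3(ii) to a basis $(v_i)$ of an algebraic complement $G$ of $E_W$. It follows that this basis is countable.

b. Given numbers $\delta_i>0$, put

$$D_k=W+\sum_{i\le k}[-\delta_i,\delta_i]v_i,\qquad D=\bigcup_kD_k .$$

The $D_k$ are closed discs, and $D$ is absorbing. We show that $D$ is a neighborhood by the usual argument for absorbing sequences (cf. [16]). If $x\notin2D$, choose $u_k\in D_k^\circ$ with $u_k(x)>2$. This sequence is pointwise bounded, hence equicontinuous. A cluster point $u$ lies in $D^\circ$ and has $u(x)\ge2$, so $x\notin\overline D$. Thus $2D$ contains the barrel $\overline D$.

c. Let $N_W$ be the Banach space associated with the gauge of $W$ on $E_W$. Give $G$ its finest locally convex topology. Since its dimension is countable, the boxes used in b form a base of neighborhoods. By b, the decomposition $E=E_W\oplus G$ defines a continuous map

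$$J_W:E\to N_W\times G.$$

If a disc neighborhood $U$ absorbs $W$, it contains $\varepsilon W+\frac12(U\cap G)$ for some $\varepsilon>0$. It therefore contains the preimage of a neighborhood under $J_W$.

d. Let $C_1,C_2,\dots$ be the covering discs, and let $W_j=C_j^\circ$. For a closed disc neighborhood $U$, the Banach space with unit ball $U^\circ$ is covered by its intersections with the closed discs $W_j^\circ$. By Baire's theorem $\varepsilon U^\circ\subseteq W_j^\circ$ for some $j$ and $\varepsilon>0$, so $\varepsilon W_j\subseteq U$. By c, the maps $J_{W_j}$ together embed $E$ in a countable product of Banach spaces and copies of $\varphi$. ∎

**3.3** The central result is the following.

<u>Lemma 5.</u> *Let $E$ be complete and satisfy (A) and (B). If $E$ is of neither type, then it has a Hausdorff quotient which is not sequentially complete, and it is not $B_r$-complete.*

The proof occupies 3.3.1–3.3.4. Arranging vectors in infinitely many infinite rows is a device of the older counterexamples cited in 1.3. The triangular pattern within a row is that of the James–Pták criterion for non-reflexivity. The relevance of finite codimension in the bidual is known for Banach spaces from [2] and [10].

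**3.3.1** <u>The data.</u> Let $(B_\alpha)$ and $(\Gamma_\alpha)$ be bounded resolutions of $E$ and $E'$ by discs. Since $E$ is not of type I, Lemma 4 gives an $\alpha$ such that no $\Gamma_{\alpha|n}$ is almost bounded. Since $E$ is not of type II, there is a $\gamma$ such that no $B_{\gamma|n}$ has finite defect. Put

$$C_n=2^{-n}\Gamma_{\alpha|n},\qquad R_n=2^{-n}B_{\gamma|n}.$$

For a continuous seminorm $p$ on $E$, let $r_n(p)=\sup_{R_n}p$. By Lemma 3(i),

$$\lim_n\ \sup_{s\in C_n}|s(x)|=0\quad(x\in E),\qquad\lim_m\sum_{n\ge m}r_n(p)=0. \tag{4}$$

Fix bounded discs $Q_n\subseteq E$ such that (3) fails for $C_n$ and $Q_n$, whatever $L$ and $H$ may be.

Fix also a map $\nu:\mathbb N\to\mathbb N$ with $\nu(i)\le i$ such that every *row* $I_n=\nu^{-1}(n)$ is infinite. Note that all elements of $I_n$ are at least $n$.

**3.3.2** <u>The construction.</u> We choose inductively

$$y_i,e_i,s_i\in E',\qquad a_i,b_i\in E,\qquad\beta_i\in\widetilde R_i,\qquad\xi_i\in\Lambda,$$

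with $\xi_j(\beta_k)=\delta_{jk}$. At stage $i$, write $n=\nu(i)$. The functional $y_i$ is chosen first, according to the schedule in e below. We then take steps a–d.

a. Choose $\beta_i\in\widetilde R_i\setminus E$ which vanishes on $y_j$ $(j\le i)$ and on $e_j,s_j$ $(j<i)$, and which satisfies $\xi_j(\beta_i)=0$ $(j<i)$. This is possible because the conditions are linear and finite in number, while $\operatorname{span}\widetilde R_i$ has infinite dimension modulo $E$.

Then $\beta_1,\dots,\beta_i$ are independent modulo $E$. By Lemma 2 choose $\xi_i\in\Lambda$ with $\xi_i(\beta_k)=\delta_{ik}$ for $k\le i$. Fix a disc $K_i$ controlling $\xi_i$.

b. Apply Lemma 1(iii) to $\xi_n$ to obtain $e_i\in2K_n$ with

$$e_i(a_j)=e_i(b_j)=0\quad(j<i),\qquad\beta_k(e_i)=\delta_{kn}\quad(k\le i).$$

c. Using the failure of (3), choose $s_i\in C_n$ and $a_i\in2^{-i}Q_n$ with $s_i(a_i)=1$ and

$$s_i(a_j)=s_i(b_j)=0\quad(j<i),\qquad\beta_k(s_i)=0\quad(k\le i),$$

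$$y_j(a_i)=e_j(a_i)=0\quad(j\le i),\qquad s_j(a_i)=0\quad(j<i).$$

d. Apply Lemma 1(iii) to $\beta_n$ to obtain $b_i\in2R_n$ which agrees with $\beta_n$ on $y_j,e_j,s_j$ for all $j\le i$.

e. For each finite sequence $t$, choose a countable subset of $\Gamma_t$ whose restrictions to the finite-dimensional space $\operatorname{span}\{a_j,b_j:j\le i\}$ are dense among the restrictions of $\Gamma_t$. Let $Y_i$ be the union of these sets. Schedule each element of the countable set $Y_i$ to occur as $y_m$ for some $m\in I_i$ with $m>i$. An unscheduled $y_m$ is taken to be $0$.

This completes the induction. Put

$$z_j=s_j+e_j,\qquad x_n=\sum_{i\in I_n}a_i,\qquad d_i=b_i-b_{i^-}-a_i .$$

Here $i^-$ is the predecessor of $i$ in its row, and $b_{i^-}=0$ if there is none. The series converges because $a_i\in2^{-i}Q_n$ for $i\in I_n$. Let $E_0$ be the closed span of all the $a_i$ and $b_i$. We record four consequences of the construction.

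*First,* a–c give $\beta_k(z_j)=\delta_{k,\nu(j)}$ and $z_j(a_i)=\delta_{ij}$ for all indices. By b–d, $z_j(b_i)$ equals $1$ if $j\le i$ and $\nu(j)=\nu(i)$, and equals $0$ otherwise. Hence

$$z_j(d_i)=0,\qquad z_j(x_n)=\delta_{n,\nu(j)}. \tag{5}$$

Also, by telescoping, for $i\in I_n$,

$$b_i-\sum_{j\in I_n,\ j\le i}d_j=\sum_{j\in I_n,\ j\le i}a_j\ \longrightarrow\ x_n\qquad(i\to\infty). \tag{6}$$

*Second,* for fixed $n$ the functionals $e_j$, $j\in I_n$, are equicontinuous and eventually vanish on each $a_i$ and $b_i$. They therefore tend to zero on $E_0$. Since $s_j\in C_n$ for $j\in I_n$, (4) gives

$$\lim_{n\to\infty}\ \limsup_{j\in I_n,\ j\to\infty}|z_j(x)|=0\qquad(x\in E_0). \tag{7}$$

*Third,*

$$\text{each }y_m\text{ vanishes on all but finitely many of the }x_n\text{ and }d_i. \tag{8}$$

Indeed, for $i\ge m$ we have $y_m(a_i)=0$ and $y_m(b_i)=\beta_{\nu(i)}(y_m)$. The latter number is zero if $\nu(i)\ge m$. So $y_m$ vanishes on $x_n$, and on every $d_i$ with $i\in I_n$, when $n\ge m$. In each of the finitely many remaining rows it vanishes on $d_i$ once $i^-\ge m$.

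*Fourth,*

$$\text{the }y_m\text{ separate the points of }E_0. \tag{9}$$

To see this, let $u\in E'$, say $u\in\Gamma_\sigma$. By e, choose $u_i\in Y_i\cap\Gamma_{\sigma|i}$ within $1/i$ of $u$ on each $a_j,b_j$ with $j\le i$. By Lemma 3(i) and (A), the sequence $(u_i)$ is equicontinuous. So it converges to $u$ pointwise on $E_0$. Thus a point of $E_0$ annihilated by all the $y_m$ is annihilated by every $u\in E'$.

**3.3.3** <u>An incomplete quotient.</u> Let $N\subseteq E_0$ be the closed span of the $d_i$, and let $q:E\to E/N$ be the quotient map. For a continuous seminorm $p$, let $\bar p$ be its quotient seminorm. By (6), $q(b_i)\to q(x_n)$ along $I_n$, so

$$\bar p(q(x_n))\le2r_n(p).$$

By (4), the partial sums of $\sum_nq(x_n)$ form a Cauchy sequence.

Suppose they converge to $q(x)$. Every continuous functional vanishing on $E_0$ factors through $q$, and so vanishes at $x$. Hence $x\in E_0$. By (5), each $z_j$ also factors through $q$, and $z_j(x)=\sum_nz_j(x_n)=1$. This contradicts (7).

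**3.3.4** <u>A dense nearly closed subspace.</u> For $w\in E'$ with $\sum_n|w(x_n)|<\infty$, put

$$\Delta_i(w)=w(d_i)-\tfrac12\sum_{k\in I_i}w(x_k).$$

Let $M$ be the subspace of all such $w$ with $\Delta_i(w)=0$ for every $i$.

a. *$M$ is nearly closed.* Let $w\in M$ and $|w|\le p$, where $p$ is a continuous seminorm. From (6),

$$|w(x_n)|\le2r_n(p)+\tfrac12\sum_{j\in I_n}\sum_{k\in I_j}|w(x_k)|.$$

Sum over $n\ge m$. Each index $k$ occurs at most once on the right, and all that occur are at least $m$. Since $\sum_k|w(x_k)|$ is finite, we obtain

$$\sum_{n\ge m}|w(x_n)|\le4\sum_{n\ge m}r_n(p). \tag{10}$$

By (4), these tails tend to zero uniformly on $M\cap\{w:|w|\le p\}$. So both the summability and the equations $\Delta_i(w)=0$ pass to weak\* limits of nets in that set.

b. *$M\ne E'$.* By (5), $\Delta_i(z_j)$ equals $-\frac12$ for $i=\nu(\nu(j))$ and is zero otherwise. In particular $z_j\notin M$.

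c. *$M$ is dense.* Let $x\in E$ be annihilated by $M$. Since $M$ contains the annihilator of $E_0$, we have $x\in E_0$.

Fix $i$. By b, $z_j-z_{j'}\in M$ whenever $\nu(\nu(j))=\nu(\nu(j'))=i$. Hence $z_j(x)$ has the same value for all $j\in I_n$ and all $n\in I_i$. As $I_i$ is infinite, (7) forces that value to be zero. Thus $z_j(x)=0$ for every $j$.

By (8), for each $m$ the numbers $\Delta_i(y_m)$ are defined, and only finitely many are non-zero. By b, adding a suitable finite combination of the $z_j$ to $y_m$ gives an element of $M$. Hence $y_m(x)=0$ for all $m$, and $x=0$ by (9).

This proves Lemma 5. Since each of (b), (c) implies completeness, each implies (f).

**4.** We next prove the Krein–Šmulian theorem for discs in spaces of the two types. Neither lemma uses (B). If $A$ is a nearly closed disc and $\theta y\in A$ for all $0<\theta<1$, then $y\in A$. It will therefore suffice to obtain $\theta y\in A$ for each $y$ in the closure of $A$.

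**4.1** <u>Lemma 6.</u> *A complete space of type I is hypercomplete.*

<u>Proof.</u> a. Hypercompleteness passes from a space $E$ to a closed subspace $E_1$. Indeed, the preimage in $E'$ of a nearly closed disc $A\subseteq E_1'$ is nearly closed, hence closed. It contains the annihilator of $E_1$, so its polar lies in $E_1$. Therefore $A$ equals its bipolar.

We may thus assume $E=F\times\varphi^{\mathbb N}$. We adapt the classical proof by successive approximation.

b. Choose a base of closed disc neighborhoods $U_k$ in $F$ with $2U_{k+1}\subseteq U_k$. Put

$$W_k=U_k\times\{0\}^k\times\prod_{j>k}\varphi .$$

Then $2W_{k+1}\subseteq W_k$, and every neighborhood in $E$ contains some $W_k$.

Every linear functional bounded on $W_k$ is continuous: it is continuous on $F$, it vanishes on the last factor, and all linear functionals on $\varphi^k$ are continuous. Lemma 1(i) therefore gives

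$$\overline D\subseteq(1+\varepsilon)D\quad\text{for every disc }D\supseteq W_k\text{ and every }\varepsilon>0. \tag{11}$$

c. The polar $W_k^\circ=U_k^\circ\times\omega^k$ is the product of a compact space and a metrizable space. It is therefore a $k$-space: a subset is closed if its intersection with each compact subset is closed. Its compact subsets are equicontinuous.

Let $A$ be a nearly closed disc. It follows that $A_k=A\cap W_k^\circ$ is closed. Since $A_k=A_{k+1}\cap W_k^\circ$, the bipolar theorem and (11) give

$$A_k^\circ\subseteq(1+\varepsilon)(A_{k+1}^\circ+W_k)\qquad(\varepsilon>0). \tag{12}$$

d. Fix $\lambda>1$, an index $m$, and $h\in A_m^\circ$. Apply (12) repeatedly, with factors $1+\varepsilon$ whose product is at most $\lambda$. We obtain $h_k\in\lambda A_k^\circ$ and $w_j\in\lambda W_j$ such that

$$h=h_k+\sum_{m\le j<k}w_j\qquad(k>m).$$

By completeness, $\sum_jw_j$ converges to some $w\in2\lambda W_m$. The closed discs $A_k^\circ$ decrease, and the $A_k$ cover $A$. Hence $h-w=\lim h_k\in\lambda A^\circ$.

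If $y$ lies in the closure of $A$, it follows that

$$|y(h)|\le\lambda\bigl(1+2\sup\nolimits_{W_m}|y|\bigr).$$

Since $h\in A_m^\circ$ was arbitrary and $A_m$ is closed, $y\in\lambda(1+2\sup_{W_m}|y|)A$. The factor tends to $1$ as $m\to\infty$ and $\lambda\to1$. ∎

**4.2** <u>Lemma 7.</u> *A complete barrelled space of type II is hypercomplete.*

<u>Proof.</u> a. By Lemma 1(ii), a finite sum of discs of finite defect has finite defect. So $E$ is the union of an increasing sequence of such discs $R_j$. Put

$$V_j=R_j^\circ,\qquad E_j=E+\operatorname{span}\widetilde R_j,\qquad E_\infty=\bigcup_jE_j\subseteq E^{\#}.$$

Each $E_j/E$ is finite-dimensional, and $V_j^\bullet=\widetilde R_j$.

b. *Every linear functional $\xi$ on $E_\infty$ which vanishes on $E$ is controlled by a compact equicontinuous disc.*

By Lemma 2, choose successively $\xi_j\in\Lambda$ such that $\xi_1+\dots+\xi_j=\xi$ on $E_j$. For $j\ge2$, $\xi_j$ vanishes on $E_{j-1}$.

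If $K_j$ controls $\xi_j$, so does $K_j\cap2^{-j}V_{j-1}$. For by Lemma 1(ii), a functional bounded by $1$ on this intersection belongs to $K_j^\bullet+2^j\widetilde R_{j-1}$, and $\xi_j$ annihilates the second summand. We may therefore assume $K_j\subseteq2^{-j}V_{j-1}$ for $j\ge2$.

Since each $x\in E$ belongs to all but finitely many $R_j$, the disc $\bigcup_n(K_1+\dots+K_n)$ is pointwise bounded. Its closure $K$ is equicontinuous and compact. For $\beta\in E_n$,

$$|\xi(\beta)|\le\sum_{j\le n}\sup_{K_j}|\beta|\le\sup_K|\beta| .$$

c. Let $A$ be a nearly closed disc, and let $y$ lie in its closure. Then $y$ is bounded by $1$ on $A^\circ$. By Lemma 1(i), it extends from $E$ to a linear functional $\eta$ on $E_\infty$ with $|\eta(\beta)|\le\sup_A|\beta|$. Apply b to

$$\xi(\beta)=\beta(y)-\eta(\beta),$$

and let $K$ be the resulting disc.

For a finite-dimensional $G\subseteq E$, let $K_G$ be the set of elements of $K$ vanishing on $G$. By Lemma 1(ii), $K_G^\bullet\subseteq K^\bullet+G$. Since $\xi$ vanishes on $G$, the disc $K_G$ also controls $\xi$. Thus

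$$|\beta(y)|\le\sup_A|\beta|+\sup_{K_G}|\beta|=\sup_{A+K_G}|\beta|\qquad(\beta\in E_\infty). \tag{13}$$

d. Fix $0<\theta<1$. For every $j$,

$$\theta y\in A+K_G+j^{-1}V_j .$$

Otherwise Lemma 1(i) would give $\beta\in E^{\#}$ bounded by $1$ on the right side, with $\beta(y)=1/\theta$. Such a $\beta$ lies in $j\widetilde R_j\subseteq E_\infty$, contrary to (13).

Write $\theta y=u_j+k_j+v_j$ accordingly. The $v_j$ tend to zero pointwise, so they are equicontinuous. Hence the $u_j\in A$ are equicontinuous too. If $k_G\in K_G$ is a cluster point of $(k_j)$, near closedness gives $\theta y-k_G\in A$.

As $G$ increases, the net $(k_G)$ stays in $K$ and tends to zero. A second use of near closedness gives $\theta y\in A$. ∎

Lemmas 6 and 7 show that (f) implies (e). Hence (b)–(f) are equivalent.

**5.1** <u>(f) implies (a).</u> The space $E\times\mathbb R$ is complete, barrelled, and of the same type as $E$. By section 4 it is hypercomplete. Consider a closed, nearly regular program with a maximizer $x_0$. The set $S$ of (1) is a closed disc.

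a. We first show that $S(U)$ is a neighborhood for each closed disc neighborhood $U$. This is an open mapping argument in the manner of [8] and [11]. Fix $\bar z\in\overline{S(U)}$ and form the closed disc

$$S_1=\{((u,t),v)\in(E\times\mathbb R)\times Z:\ u\in U,\ (u,t\bar z+v)\in S\}.$$

Let $D$ be the projection of $S_1^\circ$ on $(E\times\mathbb R)'$.

For each neighborhood $O$ in $E\times\mathbb R$, the closure of $S_1(O)$ is a neighborhood in $Z$, as one sees by taking $t=0$. If $(\psi,z^*)\in S_1^\circ$ and $\psi\in O^\circ$, then $|z^*|\le2$ on $S_1(O)$. These pairs thus form a compact set, whose projection is $D\cap O^\circ$. So $D$ is nearly closed, and hence closed.

By the bipolar theorem, $D$ is the polar of

$$D^\circ=\{(u,t):u\in U,\ (u,t\bar z)\in S\}.$$

Suppose $|t|\le\frac12$ throughout this set. Then the functional $(u,t)\mapsto2t$ belongs to $D$, so some $z^*$ satisfies $|2t+z^*(v)|\le1$ on $S_1$. Taking $t=1$ gives

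$$|2+z^*(z-\bar z)|\le1\qquad(z\in S(U)).$$

This is impossible, since $\bar z\in\overline{S(U)}$. Hence $t\bar z\in S(U)$ for some $|t|>\frac12$. We conclude that $\overline{S(U)}\subseteq2S(U)$, so $S(U)$ is a neighborhood.

b. Choose $U$ so that $f\ge f(x_*)-1$ on $X\cap(x_*+U)$. The convex set

$$H=\{(z,r):g(x)\geqq z\text{ and }f(x)\ge r\text{ for some }x\in X\}$$

contains $S(U)\times(-\infty,f(x_*)-1]$. By a, it has an interior point $(0,r_0)$. Maximality of $x_0$ shows that $r_0<f(x_0)$ and that $(0,f(x_0))$ is not interior to $H$.

There is therefore a continuous functional $(z_0^*,\lambda)$ with $z_0^*(z)+\lambda r\le\lambda f(x_0)$ on $H$, the inequality being strict at $(0,r_0)$. Thus $\lambda>0$, and we may take $\lambda=1$. We obtain

$$f(x)+z_0^*[g(x)-z]\le f(x_0)\qquad(x\in X,\ z\in P). \tag{14}$$

Since $P$ is a cone, $z_0^*\geqq0$. Setting $x=x_0$ and $z=0$ then gives $z_0^*[g(x_0)]=0$. The left inequality in (2) follows from (14), and the right one from $g(x_0)\geqq0$.

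**5.2** <u>(a) implies (d).</u> We use Pták's construction [11]. Let $M\subseteq E'$ be a nearly closed subspace, with annihilator $M^\circ\subseteq E$. Give $Z=E/M^\circ$ the topology of uniform convergence on the compact discs $M\cap U^\circ$, where $U$ runs through the disc neighborhoods of $E$. By the Mackey–Arens theorem, $Z'=M$.

The canonical map $g:E\to Z$ is continuous. The polar of $g(U)$ is $M\cap U^\circ$, so the closure of $g(U)$ is a neighborhood in $Z$.

Take $X=E$ and $P=\{0\}$, and let $f$ be any element of the closure of $M$. This program is closed, and it is nearly regular with $x_*=0$. Since $f$ vanishes on $M^\circ$, the point $0$ is a maximizer. By (a), some $z_0^*\in M$ satisfies $f+z_0^*\le0$ on $E$. Hence $f=-z_0^*\in M$, and $M$ is closed.

The proof of the theorem is complete. It shows in addition that, under (A) and (B), whenever (a) fails it already fails for a linear objective and a continuous linear equality constraint.

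**5.3** <u>Proof of Corollary 1.</u> Let $(B_n)$ be a fundamental sequence of closed bounded discs. Assumption (B) holds by 1.4, so we need only identify the two types.

a. Let $E\subseteq F\times\varphi^{\mathbb N}$, and let $W_k$ be as in 4.1. The strong dual of $E$ is a Fréchet space covered by the closed discs $(W_k\cap E)^\circ$. By Baire's theorem, some $W_k\cap E$ is bounded. The kernel of the coordinate map $E\to\varphi^k$ then has a bounded neighborhood, so it is a Banach space.

The range of this map is finite-dimensional or isomorphic to $\varphi$, so any linear section is continuous. Thus $E$ is a Banach space or the product of one with $\varphi$. Conversely, these spaces are of type I.

b. The bidual is $E''=\bigcup_n\operatorname{span}\widetilde B_n$. Suppose $E$ is of type II. Baire's theorem in the Banach space spanned by $B_n$ shows that $B_n$ is absorbed by the closure of one of the covering discs. So each $B_n$ has finite defect, and $E''/E$ has countable dimension.

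Conversely, suppose $E''/E$ has countable dimension. Since $E$ is complete, it meets the Banach space with unit ball $\widetilde B_n$ in a closed subspace. The quotient is a Banach space of countable dimension, hence of finite dimension. So each $B_n$ has finite defect, and $E$ is of type II. ∎

**5.4** <u>Proof of Corollary 2.</u> The spaces named satisfy (f), the second kind by 5.3. Conversely, assume (f).

If $E\subseteq F\times\varphi^{\mathbb N}$, each coordinate map $E\to\varphi$ has finite-dimensional range, because $E$ has a bounded set with dense span. Hence $E$ is metrizable, and so is a Fréchet space.

Suppose instead that $E$ is of type II. Let $R$ be a disc of finite defect, and put $L=\operatorname{span}R^\circ$. The annihilator $L^\bullet$ lies in $\widetilde R$, so $E\cap L^\bullet$ has finite codimension in $L^\bullet$.

Let $K$ be the polar of the unit ball of a continuous norm. Suppose $K$ contained a sequence linearly independent modulo $L$. By splitting it into infinitely many subsequences, we could define infinitely many elements of $L^\bullet$ no non-trivial combination of which is bounded on $K$. These would be independent modulo $E$, which is impossible. So $\operatorname{span}K$ has finite dimension modulo $L$.

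Since $K$ separates the points of $E$, the space $E\cap L^\bullet$ is finite-dimensional. Hence so is $L^\bullet$, and $E'$ is spanned by $L$ and finitely many functionals $u_1,\dots,u_m$. The discs

$$\{x\in R:|u_i(x)|\le k\text{ for }i\le m\},\qquad k=1,2,\dots,$$

are weakly bounded, hence bounded, and they cover $R$.

Thus $E$ is a countable union of closed bounded discs. By Baire's theorem, as in 5.3, every bounded set is absorbed by one of them. So $E$ is a (DF)-space, and by 5.3b it has countable codimension in its bidual. ∎
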